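# Exact Assume-Guarantee Reinforcement Learning with Weighted Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

Assume-guarantee reinforcement learning (RL) controls a network of Markov decision processes by solving one zero-sum game per component. For specifications given by deterministic finite automata (DFA), Kazemi et al. (2023) bound the satisfaction probability from below by the product of the local values. We turn this inequality into an equality. With suitably weighted contracts, the product bound holds for any number of components and any Borel specification, including full linear temporal logic (LTL), and its supremum over contracts is the optimal decentralized satisfaction probability. We also show that finite turn-based stochastic parity games suffice in two cases. They approach the optimum for DFA specifications under any observation structure. They approach the finite-memory optimum for ω-regular specifications when outputs are public, even if local states are hidden.

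## 1 Introduction

A distributed controller can be designed one component at a time by treating the rest of the network as an opponent bound by a contract. Kazemi et al. (2023) develop this idea for RL. Their main theorem, stated for two components with DFA specifications, is

$$\mathbb P^{\mu_1,\mu_2}(\phi_1\wedge\phi_2)\ \ge\ v^1v^2, \tag{1}$$

where $v^1,v^2$ are the values of two local games. They leave full LTL as future work. *Can independently solved local games certify the best performance that the network can achieve, and can they do so for every temporal specification?*

Consider $n$ sensors that independently detect an intruder with probability $1/2$ each. Some sensor succeeds with probability $1-2^{-n}$. When all fail, however, a contract must hold one of them responsible, and that sensor's opponent can always make the others fail. A plain product of winning probabilities is therefore at most $1/2$. We remove this loss by giving each component a payoff in $[0,1]$ and scaling the product by a constant.

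Liveness raises a second difficulty, because two components may wait for each other forever. In our games the opponent is unconstrained, and all assumptions are expressed in the payoffs. The payoffs are tied to the specification by one inequality that does not involve the dynamics.

The closest completeness result that we know for contract-based synthesis is due to Anand, Nayak, and Schmuck (2023). It concerns two players on a shared, fully observed graph without probabilities. Our results are quantitative and allow any number of stochastic components with private states.

**Contributions.**

1. We prove that a weighted product bound is sound and complete for all Borel specifications and all observation structures (Theorem 1).
2. We show that all local values can be kept at least $\eta$ while overestimating the failure probability by a factor arbitrarily close to $(1-\eta)^{-n}$. This factor is independent of the horizon and the state spaces, and the admissible range of failure probabilities is sharp.
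3. We prove that finite-state contracts are complete for finite-memory policies and ω-regular specifications, although the contracts cannot read hidden states (Theorem 2).
4. We derive exact decompositions into finite turn-based stochastic parity games (Theorem 3).

The longer proofs are in the appendices.

## 2 Problem Statement

We write $\mathbf 1_E$ for the indicator of $E$, $\varnothing$ for the empty word, and $\omega|_j$ for the first $j$ letters of a word $\omega$.

### 2.1 Network of Markov Decision Processes

**Definition 1 (Network).** A network has $n\ge2$ components $G_i=(S_i,s_{0i},A_i,\mathbf P_i,o_i)$. The state set $S_i$ and action set $A_i$ are finite, $s_{0i}$ is the initial state, and $o_i:S_i\to Y_i$ maps states to a finite set of *outputs*. Put $y_i(t)=o_i(s_i(t))$ and $y(t)=(y_1(t),\dots,y_n(t))$. In round $t+1$ the components move independently according to

$$s_i(t+1)\sim\mathbf P_i(\,\cdot\mid s_i(t),a_i(t),y(t)).$$

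Controller $i$ observes $s_i(t)$ and $\mathrm{obs}_i(y(t))$, for a given map $\mathrm{obs}_i$.

The networks of Kazemi et al. are obtained by taking $o_i$ to be the identity and letting $\mathrm{obs}_i$ return the labels and abstract states of the neighbors. A coarser $o_i$ may be used whenever it determines the component's label and everything that other components observe or depend on. Constant maps $\mathrm{obs}_i$ model the absence of communication.

Outputs are *public* if every $\mathrm{obs}_i$ is the identity. This covers two components that observe and affect each other only through their labels.

### 2.2 Specifications

The vector $y(0)$ is fixed. We list the later outputs in the *output word*

$$y_1(1)\cdots y_n(1)\;y_1(2)\cdots y_n(2)\cdots\ \in\ \Omega=(Y_1\cdots Y_n)^\omega .$$

A *history* is a finite prefix of a word in $\Omega$. It is *$i$'s turn* at a history if the next letter belongs to component $i$.

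A *specification* is a Borel set $\phi\subseteq\Omega$. This includes all ω-regular properties of the labels, and hence all LTL formulas. A *DFA specification* consists of the words that have a prefix accepted by a given DFA. Such specifications are closed under conjunction. A specification has *finite horizon* if it depends on a fixed number of initial letters.

### 2.3 Problem Definition

A policy $\mu_i$ chooses $a_i(t)$ from the observations and earlier actions of controller $i$, possibly using private randomness. It is *finite-memory* if a deterministic finite-state machine implements it. A *profile* is a tuple $\mu=(\mu_1,\dots,\mu_n)$. Define

$$\mathrm{Opt}(\phi)=\sup_\mu\mathbb P^\mu(\phi),\qquad \mathrm{Opt}_{\rm fin}(\phi)=\sup_{\mu\text{ finite-memory}}\mathbb P^\mu(\phi).$$

**Problem 1 (Exact Compositional Synthesis).** Assign to each component a game that uses only its own transition function, so that policies computed separately in these games certify a satisfaction probability arbitrarily close to the optimum.

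## 3 Assume-Guarantee RL with Weighted Contracts

**Definition 2 (Contract).** A *contract* for $\phi$ consists of a number $\lambda>0$ and Borel *weights* $w_1,\dots,w_n:\Omega\to[0,1]$ such that

$$\lambda\prod_{i=1}^n w_i(\omega)\le\mathbf 1_\phi(\omega)\qquad\text{for all }\omega\in\Omega. \tag{2}$$

**Definition 3 (Local Game).** The game of component $i$ builds the output word letter by letter. At $i$'s turn, the controller acts on its usual observations, $G_i$ makes a transition, and its new output is appended. At every other turn, an *environment* $\tau$ draws the next letter from a distribution that depends on the history of outputs. We set

$$g_i(\mu_i)=\inf_\tau\mathbb E^{\mu_i,\tau}[w_i],\qquad v_i=\sup_{\mu_i}g_i(\mu_i).$$

The environment sees the letters already written in the current round, and soundness requires this. Otherwise, for two fair bits, the weights "the bits agree" and "the bits differ" would each have value $1/2$, although their product is zero.

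**Theorem 1.** *Consider any network and any Borel specification $\phi$.*

*(a) For every contract and every profile $\mu$,*

$$\mathbb P^\mu(\phi)\ \ge\ \lambda\prod_{i=1}^n g_i(\mu_i).$$

*(b) Let $\mu$ be a profile, let $0<\eta<1$, and suppose that*

$$1-\mathbb P^\mu(\phi)<\beta<(1-\eta)^n. \tag{3}$$

*Then there is a contract with $g_i(\mu_i)\ge\eta$ for all $i$ and*

$$\lambda\eta^n=1-\frac{\beta}{(1-\eta)^n}. \tag{4}$$

*(c) Consequently,*

$$\mathrm{Opt}(\phi)=\sup_{\text{contracts}}\ \lambda\prod_{i=1}^n v_i. \tag{5}$$

*(d) If $\phi$ has finite horizon, every profile has a contract for which (a) is an equality.*

The proof is in Appendix B. Parts (a) and (b) concern individual profiles, so (5) remains true when each controller is restricted, on both sides, to its own class of policies. Thus no sound lower bound for such a class can exceed ours.

Part (b) keeps the local values large enough to estimate. For $\eta=\delta/n$ with $0<\delta<1$, the certified failure probability is at most $\beta/(1-\delta)$, where $\beta$ can be arbitrarily close to the true failure probability. Solving every game to additive accuracy $\epsilon\eta/n$ retains at least a fraction $1-\epsilon$ of the bound.

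### 3.1 Assume-Guarantee Interpretation

A zero weight means that a component has broken its guarantee. By (2), every violation of $\phi$ is attributed to some component. On satisfying words, a larger weight for one component can be offset by a smaller weight for another.

The bound (1) corresponds to one particular contract with $\lambda=1$. Read the two DFAs as partial automata. Let $w_i$ indicate that both accept, or that the other component is the first to emit a label for which its automaton has no transition. The recursion of Kazemi et al. gives a lower bound on the value of this local game. Theorem 1 shows that all of the conservatism of (1) can be removed by choosing the contract and using the games of Definition 3.

### 3.2 The Case of Finite-State Contracts

Divide the output word into *blocks* of $k$ rounds. A contract is *$k$-regular* if $\lambda$ is rational and

$$w_i(\omega)=c_i(h)\,\mathbf 1_{K_i}(\omega),$$

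where $h$ is the first block of $\omega$, the numbers $c_i(h)\in[0,1]$ are rational, and $K_i$ is ω-regular. It is *regular* if it is $k$-regular for some $k$.

For ω-regular $\phi$, condition (2) is then decidable without a model of the network. For each $h$ with $\lambda\prod_i c_i(h)>0$, consider the words of $\bigcap_iK_i$ that begin with $h$. They must all lie in $\phi$, and there must be none if $\lambda\prod_ic_i(h)>1$.

A *rule* for a block determines each environment letter from the earlier letters of that block. A *$k$-informed environment* learns the entire past at the start of each block, including the component's hidden states. It then selects a rule for the block, possibly at random. An ordinary environment is a special case, since its random choices for a block can be drawn in advance.

**Theorem 2.** *Let $\phi$ be ω-regular, let $\mu$ be a finite-memory profile, and let $\eta\in(0,1)$ and $\beta$ satisfy (3). For all sufficiently large $k$ there is a $k$-regular contract with*

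$$\lambda\eta^n\ge1-\frac{\beta}{(1-\eta)^n}$$

*under which each $\mu_i$ earns expected weight at least $\eta$ against every $k$-informed environment.*

The proof is in Appendix C. The numbers $c_i(h)$ account for the probability of success, and the languages $K_i$ impose fairness. The difficulty is that the fairness of each component refers to its own hidden state and says nothing about which hidden states occur together.

### 3.3 Putting It All Together

A regular contract is *observable* if membership in $K_i$ depends only on $\mathrm{obs}_i(y(1)),\mathrm{obs}_i(y(2)),\dots$, for each $i$. In that case, fix a deterministic parity automaton $\mathcal D_i$ for $K_i$ that reads these observations. A run is accepting if the least priority seen infinitely often is even.

The *block game* of component $i$ has an initial position and a losing sink. Every other position records the local states and observations of the last block, together with the state of $\mathcal D_i$ before that block. Its priority is the least one that $\mathcal D_i$ sees during the block. One step of the game proceeds as follows.

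1. The controller announces a deterministic plan that chooses the next $k$ actions from the local states and observations seen within the block.
2. The environment selects a rule for the block and a current output vector consistent with the last observation. At the initial position this vector is $y(0)$.
3. The block is played using $\mathbf P_i$. If it is the first block $h$, the game then enters the sink with probability $1-c_i(h)$.

This is a finite turn-based stochastic parity game with perfect information. Such games have a value and deterministic memoryless optimal strategies (Chatterjee, Jurdziński, and Henzinger 2004). Denote the value by $\hat v_i$.

**Theorem 3.** *Let $\widehat V(\phi)$ be the supremum of $\lambda\prod_i\hat v_i$ over observable regular contracts for $\phi$.*

*(a) For each such contract, any deterministic memoryless optimal strategies of the block games define a finite-memory profile $\mu$ with $\mathbb P^\mu(\phi)\ge\lambda\prod_i\hat v_i$.*

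*(b) If $\phi$ is a DFA specification, then $\widehat V(\phi)=\mathrm{Opt}(\phi)$.*

*(c) If $\phi$ is ω-regular and outputs are public, then $\widehat V(\phi)=\mathrm{Opt}_{\rm fin}(\phi)$.*

*Proof.* (a) Ignoring the sink, controller $i$ can compute the position from its observations. A deterministic memoryless strategy therefore defines a finite-memory policy $\mu_i$.

Fix an environment $\tau$. By drawing its random choices in advance and averaging, we may assume that it is deterministic. At each block, $\tau$ and the word so far determine a legal move of the block game, namely a rule and the true output vector. Add an independent coin for entering the sink. Given the entire past, the next position then has the law that the game prescribes for this move.

We thus obtain a play against a randomized strategy, which draws each move from its conditional law given the earlier positions and moves. The controller wins this play with probability $\mathbb E^{\mu_i,\tau}[w_i]$. Hence $g_i(\mu_i)\ge\hat v_i$, and Theorem 1(a) applies. In particular, $\widehat V\le\mathrm{Opt}_{\rm fin}\le\mathrm{Opt}$.

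(b) We may assume $\mathrm{Opt}(\phi)>0$. Take $\mu,\eta,\beta$ satisfying (3). For large $k$, the closed set $C\subseteq\phi$ of words accepted within $k$ rounds has probability greater than $1-\beta$. Fixing the controllers' random choices suitably gives a deterministic profile with the same property.

Apply Lemma 2 of Appendix B to this profile and to $C$, and set $K_i=\Omega$ and $c_i(h)=x_i(h)$. Lemma 2(iii) gives (2). The first $k$ steps of the deterministic policy form a plan, so Lemma 2(i) and (ii) give $\hat v_i\ge\eta$. Rounding $\lambda$ and the $c_i(h)$ down to rationals costs arbitrarily little. Therefore $\widehat V\ge1-\beta/(1-\eta)^n$. Now let $\eta\downarrow0$ and $\beta\downarrow1-\mathbb P^\mu(\phi)$, and take the supremum over $\mu$.

(c) We may assume $\mathrm{Opt}_{\rm fin}(\phi)>0$. Take a finite-memory profile $\mu$ and $\eta,\beta$ satisfying (3). The contract of Theorem 2 is observable because outputs are public, and the environment's choice of output vector is forced. The sequence of positions determines the memory of $\mu_i$, so $\mu_i$ defines a strategy in the block game. Any opposing strategy acts as a $k$-informed environment. Hence $\hat v_i\ge\eta$, and we conclude as in (b). ∎

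A block game can be simulated from the contract and a simulator of one component. The model-free reduction of stochastic parity games by Hahn et al. (2020) then makes it accessible to minimax-Q learning.

**Remark.** The contracts we construct depend on the whole network and can be large, and we give no efficient method for finding them. In fact, no computable bound on the size of a near-optimal contract exists. To see this, let one component announce letters while another runs a probabilistic automaton in its hidden state and reveals acceptance after a stop letter. By Theorem 3(b), a size bound would let us approximate the supremum of the automaton's acceptance probabilities by enumerating contracts. No algorithm can do this (Madani, Hanks, and Condon 2003).

## 4 Case Studies

Four analytic examples explain the form of the results. Every component has a single action, and outputs that are not mentioned are blank.

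### 4.1 Redundant Sensors

In round 1, each of $n$ sensors outputs a bit that equals $1$ with probability $\rho\in(0,1)$. In round 2, sensor 1 raises an alarm if and only if some bit was $1$. For $\phi=\lozenge\,\mathsf{alarm}$, we have $\mathrm{Opt}(\phi)=1-(1-\rho)^n$.

Let $\omega_0$ be the word produced when all bits are $0$. Every contract has $w_i(\omega_0)=0$ for some $i$, and the environment that follows $\omega_0$ shows that $v_i\le\rho$. This has two consequences.

- Contracts with $\lambda\le1$ certify at most $\rho$. Their gap to the optimum can be arbitrarily close to one.
- The threshold $(1-\eta)^n$ in (3) cannot be raised. If $\beta>(1-\eta)^n$, choose $\rho<\eta$ with $(1-\rho)^n<\beta$. Then no contract has all local values at least $\eta$.

For $n=2$, take $\lambda=1/\rho$ and the weights below, with $w_1$ set to zero if a required alarm is missing.

| First-round bits | 11 | 10 | 01 | 00 |
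|---|---|---|---|---|
| $w_1$ | $1$ | $1$ | $\rho$ | $\rho$ |
| $w_2$ | $\rho$ | $\rho$ | $1$ | $0$ |

Here $v_1=2\rho-\rho^2$ and $v_2=\rho$, so $\lambda v_1v_2=\mathrm{Opt}(\phi)$.

### 4.2 Hidden Channel Selection

Component 1 chooses a hidden channel $s$ uniformly from $m$ channels. In the next round, component 2 announces a uniform channel $b$. Component 1 then reports $\mathsf{hit}$ if $b=s$ and $\mathsf{miss}$ otherwise. The specification $\lozenge\,\mathsf{miss}$ has probability $1-1/m$.

Suppose that the environment of component 1 could read $s$, as it can in a perfect-information game played round by round. Let $B=\{b:w_1(b,\mathsf{hit})=0\}$, so that $w_2(b,\mathsf{hit})=0$ outside $B$. In game 2, reporting $\mathsf{miss}$ exactly on $B$ gives

$$v_2\le\frac1m\sum_{b\in B}w_2(b,\mathsf{miss}).$$

In game 1, fix $b\in B$, and let the environment announce $s$ if $s\in B$ and $b$ otherwise. This gives $v_1\le(1-|B|/m)\,w_1(b,\mathsf{miss})$. By (2),

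$$\lambda v_1v_2\le\frac{|B|}{m}\Big(1-\frac{|B|}{m}\Big)\le\frac14 .$$

This is why block games reveal hidden states only at block boundaries.

### 4.3 Collision Avoidance on a Line

Components 1 and 3 announce independent uniform channels $b$ and $b'$. Component 2 then reports success if and only if $b\ne b'$, which has probability $1-1/m$.

Suppose that $w_1$ and $w_3$ depend only on their own component's outputs. The environment of component 2 can choose any pair of channels, so $\lambda v_2w_1(b)w_3(b')\le\mathbf 1_{b\ne b'}$. If $v_2>0$, the supports of $w_1$ and $w_3$ are disjoint, and averaging gives $\lambda v_1v_2v_3\le1/4$. Exactness therefore requires that a weight may read outputs on which the component's dynamics do not depend.

### 4.4 Circular Waiting

Each of two components enters an absorbing goal one round after the other has done so. In addition, component 1 enters its goal in round 1 with probability $\rho\in(0,1)$. Both goals are reached with probability $\rho$. Yet, given any run in which one component reaches its goal, the other does so with probability one.

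So one cannot simply multiply probabilities conditioned on satisfying runs of the neighbors. The infinite-horizon corollary of Kazemi et al., read literally, does this and would give the bound $1$. The example does not contradict their inequality (1) between value functions.

## 5 Related Work

Lavaei et al. (2022) prove a product bound for finite-horizon properties of $n$ components and note that it is conservative. Kazemi et al. (2023) add automata-based assumptions. Other probabilistic assume-guarantee rules rely on multi-objective model checking (Kwiatkowska et al. 2013), and have been extended to uncertain models (Mertens, Quatmann, and Katoen 2026). Contracts have also been used for learning in heterogeneous teams (Klukas and Neary 2026) and for shields that enforce safety on every execution (Adalat, Hamel-De le Court, and Belardinelli 2026). We know of no earlier exact product formula such as (5).

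Alon et al. (2022) study how to blame a deviating player when a Borel target is missed. Their error bound is of the order of the square root of the failure probability. We share their reduction to closed targets, and our two-sensor example is essentially their one-bit example. The scale $\lambda$ and fractional weights allow our bound to avoid a loss of that kind.

Several ingredients of the proofs are known. Lemma 1 is the usual factorization of interacting processes, and Mahajan (2013) uses a similar conditional independence in decentralized control. The proof of Theorem 1(d) splits a martingale into factors that move at different turns, a familiar device in algorithmic randomness (see Muchnik 2008). Lemma 2 moves one coordinate at a time, as do the bi-martingales of Aumann and Hart (1986). Our fairness condition descends from the extreme fairness of Pnueli (1983). The word in Lemma 4 that treats all starting states in turn resembles the terminating patterns of Esparza, Gaiser, and Kiefer (2012).

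## 6 Conclusion

Weighted contracts make the product bound of assume-guarantee RL exact and extend it from DFA to all Borel specifications. Finite local games suffice for DFA specifications. When outputs are public, they also suffice for the finite-memory optimum of any LTL specification. For LTL with private outputs, we have proved exactness for the general local games and only soundness for the block games. It remains to identify classes of networks in which small, near-optimal contracts can be learned efficiently.

## Appendix A. From Networks to Output Processes

A *local path* is a finite sequence of states and actions of one component.

**Lemma 1.** *Each policy $\mu_i$ determines distributions $p_i(\cdot\mid u)$ on $Y_i$, one for every history $u$ at $i$'s turn, with the following properties.*

*(i) In the local game against $\tau$, the output word is generated letter by letter by $p_i$ and $\tau$. In the network, it is generated by $p_1,\dots,p_n$.*

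*(ii) In the network, the local paths are independent given a history $u$ of positive probability. The conditional law of the path of $i$ is the same as in its local game against any $\tau$ under which $u$ has positive probability.*

*Proof.* Suppose that $u$ contains $r$ letters of component $i$. For a local path $\xi$ with $r$ steps, let $\pi_i(u,\xi)$ be zero if the outputs of $\xi$ differ from these letters. Otherwise, let it be the product of the $r$ action probabilities and $r$ transition probabilities along $\xi$. These factors use only $y(0),\dots,y(r-1)$, which $u$ determines.

Within a round, the components of the network may be sampled in the order $1,\dots,n$. By the chain rule, $(u,\xi_1,\dots,\xi_n)$ has probability $\prod_i\pi_i(u,\xi_i)$. In the local game, $(u,\xi)$ has probability $\pi_i(u,\xi)$ times the product of the probabilities that $\tau$ assigns to the other letters of $u$. This proves (ii).

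Put $\pi_i(u)=\sum_\xi\pi_i(u,\xi)$. This quantity is unchanged by letters of other components, and $\sum_\ell\pi_i(u\ell)=\pi_i(u)$ at $i$'s turn. Define $p_i(\ell\mid u)=\pi_i(u\ell)/\pi_i(u)$, choosing any distribution if $\pi_i(u)=0$. The product of these ratios along $u$ is $\pi_i(u)$, which proves (i). ∎

For any history $u$, including one of probability zero, we write $\mathbb P_u$ and $\mathbb E_u$ for the process that starts with $u$ and continues by these distributions.

## Appendix B. Proof of Theorem 1

**Part (a).** Let $V_i(u)=\inf_\tau\mathbb E_u^{p_i,\tau}[w_i]$, so that $V_i(\varnothing)=g_i(\mu_i)$.

If it is not $i$'s turn at $u$, the environment can choose the next letter, and so $V_i(u)\le V_i(u\ell)$ for every $\ell$. If it is $i$'s turn, near-optimal environments for the different histories $u\ell$ can be combined into one, and so

$$V_i(u)\le\sum_\ell p_i(\ell\mid u)V_i(u\ell).$$

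Exactly one component has the turn at each history, and all $V_i$ are nonnegative. Hence $\prod_iV_i(\omega|_j)$ is a submartingale under $\mathbb P^\mu$.

The distributions of the other components form an admissible environment for $i$. Thus $V_i(\omega|_j)\le\mathbb E^\mu[w_i\mid\omega|_j]$ almost surely, and

$$\prod_ig_i(\mu_i)\le\mathbb E^\mu\Big[\prod_iV_i(\omega|_j)\Big]\le\mathbb E^\mu\Big[\prod_i\mathbb E^\mu[w_i\mid\omega|_j]\Big].$$

By Lévy's upward theorem, each inner conditional expectation tends to $w_i$ almost surely. By bounded convergence, the right side tends to $\mathbb E^\mu[\prod_iw_i]$. Multiplying by $\lambda$ and using (2) proves (a).

For part (b), we maintain for each component a number $x_i(u)$, the payoff currently promised to it.

**Lemma 2.** *Let $0<\eta<1$ and $0<\beta<(1-\eta)^n$, and define $\lambda$ by (4). Let $C\subseteq\Omega$ be closed with $\mathbb P^\mu(C)\ge1-\beta$. Then there are vectors $x(u)\in[0,1]^n$, indexed by histories, such that:*

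*(i) $x(\varnothing)=(\eta,\dots,\eta)$;*

*(ii) $x_i$ changes only at $i$'s turn, and there $\sum_\ell p_i(\ell\mid u)x_i(u\ell)\ge x_i(u)$;*

*(iii) $\lambda\prod_ix_i(u)\le1$, and the product is zero if no word of $C$ extends $u$.*

*Proof.* Put $\kappa=\lambda(1-\eta)^n>0$ and

$$\Phi(x)=\prod_i(1-x_i)-\kappa\prod_ix_i .$$

By (4), $\Phi(\eta,\dots,\eta)=\beta$. We first show that, on $[0,1]^n$,

$$\Phi(x)\ge0\quad\Longrightarrow\quad\lambda\prod_ix_i\le1. \tag{6}$$

Let $G$ and $G'$ be the geometric means of the numbers $x_i$ and of the numbers $1-x_i$, respectively. The AM–GM inequality gives $G+G'\le1$, and $\Phi(x)\ge0$ gives $G'\ge\kappa^{1/n}G$. Hence $(1+\kappa^{1/n})G\le1$. Since $\lambda\eta^n\le1$,

$$\lambda^{1/n}=\eta\lambda^{1/n}+(1-\eta)\lambda^{1/n}\le1+\kappa^{1/n},$$

and (6) follows.

Let $f(u)=\mathbb P_u(\Omega\setminus C)$, computed with $p_1,\dots,p_n$. At $i$'s turn, $f(u)=\sum_\ell p_i(\ell\mid u)f(u\ell)$. Call $u$ *active* if every coordinate of $x(u)$ is positive. We define $x$ recursively from (i), maintaining the invariant

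$$\Phi(x(u))\ge f(u)\quad\text{for every active }u. \tag{7}$$

It holds at $\varnothing$ because $f(\varnothing)\le\beta$.

If $u$ is inactive, set $x(u\ell)=x(u)$. If $u$ is active and it is $i$'s turn, put

$$a=\prod_{j\ne i}(1-x_j(u)),\qquad b=\kappa\prod_{j\ne i}x_j(u)>0,$$

so that $\Phi(x(u))=a-(a+b)x_i(u)$. Keep the other coordinates and set

$$x_i(u\ell)=\max\Big\{0,\ \frac{a-f(u\ell)}{a+b}\Big\}\in[0,1].$$

If $u\ell$ is active, then $\Phi(x(u\ell))=f(u\ell)$, so (7) is preserved. Moreover,

$$\sum_\ell p_i(\ell\mid u)x_i(u\ell)\ge\frac{a-f(u)}{a+b}\ge\frac{a-\Phi(x(u))}{a+b}=x_i(u),$$

which proves (ii).

The inequality in (iii) is trivial at inactive histories and follows from (6) and (7) at active ones. If no word of $C$ extends $u$, then $f(u)=1$. Every vector with positive coordinates has $\Phi<1$, so $u$ is inactive by (7). ∎

**Part (b).** Borel probability measures on $\Omega$ are inner regular. By (3), there is therefore a closed set $C\subseteq\phi$ with $\mathbb P^\mu(C)\ge1-\beta$. Apply Lemma 2 and define the Borel functions

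$$w_i(\omega)=\liminf_{j\to\infty}x_i(\omega|_j).$$

By Lemma 2(iii),

$$\lambda\prod_iw_i(\omega)\le\liminf_j\ \lambda\prod_ix_i(\omega|_j)\le1.$$

If $\omega\notin C$, its sufficiently long prefixes have no extension in $C$, because $C$ is closed. The middle term is then zero. Thus (2) holds.

Under $\mu_i$ and any environment, $x_i(\omega|_j)$ is a bounded submartingale that starts at $\eta$. It converges almost surely and in $L^1$ to $w_i$. Hence $g_i(\mu_i)\ge\eta$.

**Part (c).** Taking suprema over the policies in (a) shows that the right side of (5) is at most $\mathrm{Opt}(\phi)$. If $\mathrm{Opt}(\phi)=0$, zero weights give equality. Otherwise, take any $\mu$ with $\mathbb P^\mu(\phi)>0$. Apply (b) and let $\eta\downarrow0$ and $\beta\downarrow1-\mathbb P^\mu(\phi)$. This shows that the right side of (5) is at least $\mathbb P^\mu(\phi)$.

**Part (d).** Suppose that $\phi$ depends on the first $H$ letters, and put $M(u)=\mathbb P_u(\phi)$. If $M(\varnothing)=0$, use zero weights. Otherwise define

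$$R_i(\omega)=\prod_{\substack{0\le j<H\\ i\text{'s turn at }\omega|_j}}\frac{M(\omega|_{j+1})}{M(\omega|_j)},$$

where a factor with zero denominator is read as $1$. Each factor has conditional mean one under $p_i$, so $\mathbb E^{\mu_i,\tau}[R_i]=1$ for every $\tau$.

If none of $M(\omega|_0),\dots,M(\omega|_H)$ is zero, then $M(\varnothing)\prod_iR_i(\omega)$ telescopes to $\mathbf 1_\phi(\omega)$. Otherwise the first zero gives a zero factor. Each $R_i$ takes finitely many values. So $w_i=R_i/\max R_i$ and $\lambda=M(\varnothing)\prod_i\max R_i$ form a contract, and $\lambda\prod_ig_i(\mu_i)=M(\varnothing)=\mathbb P^\mu(\phi)$. ∎

## Appendix C. Proof of Theorem 2

### The closed-loop chain

Let $z_i(t)\in Z_i$ consist of $s_i(t)$ and the memory of $\mu_i$. The set $Z_i$ is finite, and the law of $z_i(t+1)$ depends only on $z_i(t)$ and $y(t)$.

Take a deterministic parity automaton for $\phi$ that reads one round at a time. Let its state $q(t)$ also store $y(t)$. Then $X_t=(z_1(t),\dots,z_n(t),q(t))$ is a Markov chain with a finite number $N$ of states.

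Call a bottom strongly connected component of this chain *good* if its least priority is even, and let $W$ be the union of the good ones. Almost surely, the chain enters a bottom component and visits all of its states infinitely often. Hence

$$\mathbf 1_{X_t\in W}\to\mathbf 1_\phi\quad\text{almost surely}. \tag{8}$$

Define $\pi_i(u\mid z_i,q)$ as in Appendix A, but with component $i$ started in $z_i$ and with the initial output vector stored in $q$. From $(z,q)$, the chain emits the history $u$ with probability $\prod_i\pi_i(u\mid z_i,q)$.

### Local fairness

Fix $k\ge N^2$. A *run* of component $i$ over $\omega$ is a sequence $(z_i(t))_{t\ge k}$ in which each step has positive probability given $y(t)$ and produces the output $y_i(t+1)$ listed in $\omega$. Any runs of all the components over the same word, together with $q(t)$, form a path of the chain.

Let $u$ be a history of at most $nk$ letters. We say that $(q,u)$ *recurs* if infinitely many blocks start in automaton state $q$ and have prefix $u$. We say that $(z_i,q,u)$ *recurs* in a run if infinitely many of these blocks also start with the run in $z_i$.

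A run of $i$ is *fair* if the following holds for all $z_i$, all $q$, and all histories $u\ell$ of at most $nk$ letters whose last letter $\ell$ belongs to $i$:

$$(z_i,q,u)\text{ recurs and }\pi_i(u\ell\mid z_i,q)>0\quad\Longrightarrow\quad(q,u\ell)\text{ recurs}. \tag{9}$$

**Lemma 3.** *Under $\mu_i$ and any $k$-informed environment, the actual run of component $i$ is almost surely fair.*

*Proof.* There are finitely many instances of (9). Fix one with $\alpha=\pi_i(u\ell\mid z_i,q)>0$. Let $\mathcal F_j$ contain everything up to the start of block $j$, including the rule chosen for that block. Let $E_j$ be the event that block $j$ starts in $(z_i,q)$ and has prefix $u$. Define $E_j'$ in the same way with prefix $u\ell$. Both events belong to $\mathcal F_{j+1}$.

If the block starts in $(z_i,q)$ and the rule agrees with the environment's letters in $u$, then $\mathbb P(E_j'\mid\mathcal F_j)=\alpha$. Otherwise $\mathbb P(E_j\mid\mathcal F_j)=0$. In both cases,

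$$\mathbb P(E_j'\mid\mathcal F_j)\ge\alpha\,\mathbb P(E_j\mid\mathcal F_j).$$

By the conditional Borel–Cantelli lemma, almost surely $E_j$ occurs infinitely often if and only if $\sum_j\mathbb P(E_j\mid\mathcal F_j)=\infty$. The same holds for $E_j'$, and (9) follows. ∎

**Lemma 4.** *Suppose that every component has a fair run over $\omega$, and that these runs satisfy $(z(k),q(k))\in W$. Then $\omega\in\phi$.*

*Proof.* The joint path stays in a good bottom component $D$. Let $q^*$ be an automaton state of least priority in $D$. It suffices to show that $q^*$ is visited infinitely often. Suppose that it is not.

Choose $q$ such that $(q,\varnothing)$ recurs. List all tuples $z^1,\dots,z^m$ with $(z^j,q)\in D$, so that $m\le N$. Starting from $u_0=\varnothing$, we construct histories $u_1,\dots,u_m$, each extending the previous one, such that:

1. $u_j$ has at most $njN$ letters;
2. $(q,u_j)$ recurs;
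3. only finitely many blocks start in $(z^j,q)$ and have prefix $u_j$.

If the chain cannot emit $u_{j-1}$ from $(z^j,q)$, set $u_j=u_{j-1}$. Then no block of the joint path starts in $(z^j,q)$ and has this prefix.

Otherwise, choose a path of $(j-1)N$ steps from $(z^j,q)$ that emits an extension of $u_{j-1}$. This path stays in $D$, so it can be continued for at most $N$ steps to a state whose automaton coordinate is $q^*$. Let $u'$ be the word emitted by the whole path. It has at most $jN\le k$ rounds. The pair $(q,u')$ does not recur, since each occurrence causes a visit to $q^*$.

Let $u_j$ be the longest prefix of $u'$ for which $(q,u_j)$ recurs. It extends $u_{j-1}$ and is shorter than $u'$. Let $\ell$ be the next letter of $u'$, and let $i$ be its component. Then $\pi_i(u_j\ell\mid z_i^j,q)>0$, while $(q,u_j\ell)$ does not recur. By (9), $(z_i^j,q,u_j)$ does not recur. This gives property 3 and completes the construction.

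Finally, $(q,u_m)$ recurs, so for some $j$ infinitely many blocks start in $(z^j,q)$ and have prefix $u_m$. These blocks also have prefix $u_j$, which contradicts property 3. ∎

### Construction of the contract

**Parameters.** Write $\Lambda(\eta,\beta)$ for the value of $\lambda$ determined by (4). Choose $\beta'$ with $1-\mathbb P^\mu(\phi)<\beta'<\beta$. By continuity, for small $\gamma\in(0,1)$ the number $\eta'=\eta/(1-\gamma)^2$ satisfies

$$\eta'<1,\qquad\beta'<(1-\eta')^n,\qquad\Lambda(\eta',\beta')>\Lambda(\eta,\beta).$$

Fix such a $\gamma$ and a rational $\lambda$ between these two values of $\Lambda$. Then $\lambda\eta^n\ge1-\beta/(1-\eta)^n$. Put $\theta=\prod_i(\gamma/|Z_i|)\in(0,1)$. None of these choices depends on $k$.

**Good first blocks.** Let $\mathcal H_k$ be the set of first blocks $h$ of positive probability for which $\mathbb P^\mu(X_k\in W\mid h)>1-\theta$. By (8) and Lévy's upward theorem,

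$$\mathbb E^\mu\big|\mathbb P^\mu(X_k\in W\mid h)-\mathbf 1_\phi\big|\le\mathbb E^\mu\big|\mathbf 1_{X_k\in W}-\mathbf 1_\phi\big|+\mathbb E^\mu\big|\mathbb P^\mu(\phi\mid h)-\mathbf 1_\phi\big|\longrightarrow0.$$

Hence $\mathbb P^\mu(h\in\mathcal H_k)\to\mathbb P^\mu(\phi)$. For all sufficiently large $k$, we therefore have $k\ge N^2$ and $\mathbb P^\mu(h\in\mathcal H_k)\ge1-\beta'$. Fix such a $k$.

For $h\in\mathcal H_k$, let

$$U_i(h)=\big\{z_i\in Z_i:\ \mathbb P^\mu(z_i(k)=z_i\mid h)\ge\gamma/|Z_i|\big\}.$$

This set has conditional probability at least $1-\gamma$. By Lemma 1(ii), every tuple in $\prod_iU_i(h)$ has conditional probability at least $\theta$, whereas the complement of $W$ has conditional probability less than $\theta$. Writing $q_h$ for the automaton state after $h$, we conclude that

$$U_1(h)\times\dots\times U_n(h)\times\{q_h\}\subseteq W. \tag{10}$$

**The weights.** Apply Lemma 2, with parameters $\eta'$ and $\beta'$, to the closed set of words whose first block lies in $\mathcal H_k$. For every first block $h$, choose rationals

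$$c_i(h)\in[(1-\gamma)x_i(h),\ x_i(h)].$$

Let $K_i$ contain every word whose first block is outside $\mathcal H_k$. A word with first block $h\in\mathcal H_k$ belongs to $K_i$ if and only if component $i$ has a fair run over it that starts in $U_i(h)$.

A finite automaton can check the steps of a run, and (9) is a finite family of conditions on bounded patterns occurring infinitely often. The pairs consisting of a word and such a fair run therefore form an ω-regular language. Since ω-regular languages are closed under projection and union, $K_i$ is ω-regular. Set $w_i=c_i(h)\mathbf 1_{K_i}$.

**Validity.** Lemma 2(iii) gives $\lambda\prod_iw_i\le1$. If this product is positive at $\omega$, the same statement gives $h\in\mathcal H_k$. Every component then has a fair run starting in $U_i(h)$. By (10) and Lemma 4, $\omega\in\phi$. This proves (2).

**The local values.** Fix a $k$-informed environment and condition on its first rule. During the first block it acts as an ordinary environment, so Lemma 2 gives $\mathbb E[x_i(h)]\ge\eta'$.

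Given $h\in\mathcal H_k$, Lemma 1(ii) shows that $z_i(k)\in U_i(h)$ with probability at least $1-\gamma$, and Lemma 3 shows that the actual run is almost surely fair. Given $h\notin\mathcal H_k$, membership in $K_i$ is automatic. Thus $\mathbb P(K_i\mid h)\ge1-\gamma$ for every $h$ of positive probability, and

$$\mathbb E[w_i]\ge(1-\gamma)\,\mathbb E[c_i(h)]\ge(1-\gamma)^2\eta'=\eta .\qquad∎$$
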